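\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\def\R{\mathbb R}
\def\EE{\mathbb E}
\def\la{\langle}
\def\ra{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Naff}{N_{\mathrm{aff}}}

\begin{document}
\title{The Sharp Leading Constant in the Oracle Complexity of Ill-conditioned Finite-sum Cocoercive Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Sharp Constant for Finite-sum Cocoercive VIs}
\institute{}
\maketitle

\begin{abstract}
Variance-reduced methods such as SARAH solve an unconstrained variational inequality with $n$ $\ell$-cocoercive components and a $\mu$-strongly monotone mean in $\mathcal O((n+\kappa)\log(1/\eps))$ component evaluations. Here $\kappa=\ell/\mu$ and $\eps\le 1/2$ is the relative residual. We determine how far this can be improved when $n=o(\kappa)$: over all randomized methods and in unrestricted dimension, the complexity is $(1+o(1))\frac{\kappa}{2}\ln\frac1\eps$. It is attained by a new method whose main loop makes one evaluation per step, while SARAH, for $n\ge2$ and with any tuning, needs at least $8-o(1)$ times as many evaluations. For affine problems and small enough $\eps$ we also find the order of the second term: the complexity is $(\frac\kappa2+\Theta(\sqrt{n\kappa}))\ln\frac1\eps$. For nonlinear problems and small enough $\eps$ the order of this term lies between $\sqrt{n\kappa}$ and $n^{2/5}\kappa^{3/5}$.
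\end{abstract}

\section{Introduction}

The subject of this paper is the unconstrained variational inequality (VI)
\begin{equation}\label{eq:VI}
\text{find } z^*\in\R^d \text{ with } F(z^*)=0,\qquad\text{where}\quad F(z)=\frac1n\sum_{i=1}^nF_i(z).
\end{equation}
The choice $F_i=\nabla f_i$ gives empirical risk minimization, and the choice $F_i=[\nabla_xg_i,-\nabla_yg_i]$ gives a finite-sum saddle point problem. We assume throughout that every $F_i$ is $\ell$-cocoercive and that $F$ is $\mu$-strongly monotone, and we put $\kappa=\ell/\mu$. The cost of a method is its number of oracle calls, that is, of evaluations of single components.

The standard methods for \eqref{eq:VI} make steps
\begin{equation}\label{eq:step}
z^{k+1}=z^k-\gamma v^k,
\end{equation}
where $v^k$ is a cheap estimate of $F(z^k)$. The plain estimate $F_i(z^k)$ was studied in \cite{loizou}, and variance-reduced estimates of the SAGA and SVRG types \cite{saga,svrg} in \cite{davis,sgda}. Beznosikov and Gasnikov \cite{bg} analysed the SARAH estimate \cite{sarah} and proved that
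\begin{equation}\label{eq:goal}
\EE\|F(\hat z)\|^2\le\eps^2\|F(z^0)\|^2
\end{equation}
is reached in $\mathcal O((n+\kappa)\log(1/\eps))$ calls. Since SVRG has a bound of the same order, they compared the methods numerically, with $n=10$ and $\kappa$ between $10^2$ and $10^4$. When $n\ll\kappa$, what separates such bounds is the constant in front of $\kappa\ln(1/\eps)$. In the guarantee of \cite{bg} it is $40/\ln2\approx58$.

For finite sums, the known lower bounds describe the complexity up to constant or logarithmic factors. This is so for convex minimization \cite{agarwal,lan,woodworth,hannah}, where acceleration replaces $\kappa$ by $\sqrt{n\kappa}$ \cite{katyusha}. It is also so for Lipschitz monotone problems, where the lower bounds of \cite{han,zhou} concern methods with a span restriction; see \cite{cai} for related upper bounds. Sharp constants are known for a single operator. For linear equations, the best asymptotic rate of polynomial methods is given by a conformal map of the exterior of the spectrum \cite{eiermann,azizian}. In particular, the disc with diameter $[\mu,\ell]$ forces the factor $(\kappa-1)/(\kappa+1)$ per call, which means about $\frac\kappa2\ln\frac1\eps$ calls. Park and Ryu \cite{park} found the exact deterministic complexity for contractions. These results give no matching method for \eqref{eq:VI}. First, one evaluation of $F$ costs $n$ calls. Second, under our assumptions $I-\gamma F$ may contract no better than by $\sqrt{1-1/\kappa}$, whatever $\gamma$ is.

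Our aim is to find the best constant for finite sums. Let $N(n,\kappa,\eps)$ be the least number of calls with which a randomized method can guarantee \eqref{eq:goal} in every dimension, and let $\Naff\le N$ be the same quantity for affine components. For $\kappa\ge2n$ and $\eps\in(0,1)$ we prove, with an absolute constant $C$, that
\begin{align*}
\Naff&\ge\Big(\frac\kappa2+\frac2\pi\sqrt{n\kappa}-4n\Big)\ln\frac1\eps,\\
\Naff&\le\Big(\frac\kappa2+C\sqrt{n\kappa}\Big)\ln\frac1\eps+C\kappa\ln\frac\kappa n,\\
N&\le\frac\kappa2\ln\frac1\eps+Cn^{2/5}\kappa^{3/5}\ln\frac{\kappa}{n\eps}.
\end{align*}
Thus, for $n=o(\kappa)$ and $\eps\le1/2$, a call to one component is to leading order worth as much as a call to the whole operator. The number of components enters through the second term, and this term is at least of order $\sqrt{n\kappa}$, rather than $n$ as the bound $\mathcal O(n+\kappa)$ might suggest.

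\section{Problem setup and assumptions}

\textbf{Notation.} The Euclidean inner product and norm are $\la\cdot,\cdot\ra$ and $\|\cdot\|$, and $[n]=\{1,\dots,n\}$. The letter $C$ and the symbols $\mathcal O$, $\Theta$ stand for absolute constants.

We keep the two assumptions of \cite{bg}.

\begin{assumption}[Cocoercivity]\label{as:coco}
For all $i\in[n]$ and $u,v\in\R^d$,
\[
\|F_i(u)-F_i(v)\|^2\le\ell\la F_i(u)-F_i(v),u-v\ra .
\]
\end{assumption}
In particular, each $F_i$ is monotone and $\ell$-Lipschitz.

\begin{assumption}[Strong monotonicity]\label{as:mon}
For all $u,v\in\R^d$,
\[
\la F(u)-F(v),u-v\ra\ge\mu\|u-v\|^2 .
\]
\end{assumption}
This is required of the mean only.

A \emph{method} knows $n,\ell,\mu,d$ and the starting point $z^0$. In each call it chooses a pair $(i,z)\in[n]\times\R^d$ and receives $F_i(z)$. Its choices and its output $\hat z$ are arbitrary measurable functions of the previous answers and of a random seed. We define $N(n,\kappa,\eps)$ as the least $N$ such that, for every $d$, some method with at most $N$ calls satisfies \eqref{eq:goal} on all problems obeying Assumptions~\ref{as:coco} and~\ref{as:mon}. Restricting the problems to affine $F_i$ defines $\Naff(n,\kappa,\eps)$.

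We use one result of \cite{bg} without proof.

\begin{proposition}[{\cite[Theorem 1]{bg}}]\label{prop:sarah}
Under Assumptions~\ref{as:coco} and~\ref{as:mon}, one outer loop of SARAH with stepsize $2/(9\ell)$ and length $\lceil10\ell/\mu\rceil$ makes at most $n+20\ell/\mu$ calls and maps any point $z$ to a random point $z'$ with $\EE\|F(z')\|^2\le\frac12\|F(z)\|^2$.
\end{proposition}

\section{Main part}

We begin with the upper bounds. The main loop of Algorithm~\ref{alg} makes one call per step and uses a stepsize close to $2/\ell$. At such a stepsize the forward step barely damps oscillations and noise, and two devices make up for this. The first is a SAGA-type table \cite{saga} that is moved only by a small fraction per visit, like the shifts of DIANA \cite{diana}. The second is a small negative momentum (cf.\ \cite{gidel}), which can be read as a pull towards a slowly moving Halpern anchor \cite{halpern}. A short final phase applies SARAH to a regularized problem. Regularizing in order to obtain a small residual is a known device \cite{nesterov}.

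\begin{algorithm}[H]
\caption{Over-relaxed variance reduction with negative momentum}\label{alg}
\begin{algorithmic}[1]
\State {\bf Parameters:} $\delta>0$, numbers of iterations $K,S$.
\State $\gamma=2(1-4\delta)/\ell$,\quad $\beta=32/(\kappa\delta)$,\quad $\lambda=\beta/\gamma$
\State {\bf Initialization:} $m^0=F(z^0)$ and $c_j^0=F_j(z^0)-m^0$ for $j\in[n]$.
\For{$k=0,1,\dots,K-1$}
\State Draw $i_k$ uniformly from $[n]$, independently of the past
\State $v^k=F_{i_k}(z^k)-c^k_{i_k}$
\State $z^{k+1}=z^k-\gamma(v^k-\delta m^k)$
\State $m^{k+1}=(1-\beta)m^k+\beta v^k$
\State $c_j^{k+1}=c_j^k+\delta\big(\mathbf 1_{j=i_k}-\tfrac1n\big)v^k$ for $j\in[n]$
\EndFor
\State $x^K=z^K+m^K/\lambda$
\State Starting from $z^0$, run $S$ outer loops of SARAH on the operators $G_j(z)=F_j(z)+\lambda(z-x^K)$, and return the result $\hat z$
\end{algorithmic}
\end{algorithm}

If the common shift of the $c_j$ is stored separately, a step of the main loop takes $\mathcal O(d)$ arithmetic operations. In Lemmas~\ref{lem:1}--\ref{lem:4} we suppose that
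\begin{equation}\label{eq:delta}
10\sqrt{n/\kappa}\le\delta\le1/50,
\end{equation}
and we write
\[
\theta=1-\delta,\qquad \Gamma=\frac{2\gamma}{\ell}=\frac{\gamma^2}{1-4\delta},\qquad
\eta=2\Big(\frac{n\beta}{\delta}\Big)^2,\qquad \alpha=\frac{4(1-13\delta)}{\kappa}.
\]
The definitions and \eqref{eq:delta} give
\begin{equation}\label{eq:rel}
\delta\beta=\frac{32}{\kappa},\qquad n\beta\le0.32\,\delta,\qquad \eta\le\frac14,\qquad
\kappa\delta\ge100n,\qquad 1+\frac\lambda\mu\le\frac{18}{\delta}.
\end{equation}

The analysis follows points $y^k$ that the main loop never computes. Put $x^k=z^k+m^k/\lambda$, and let $y^k$ be the unique solution of $y+F(y)/\lambda=x^k$. We omit the index $k$, write $i=i_k$, and mark the index $k+1$ by a plus. The expectation over $i_k$, given the past, is $\EE_k$. Define
\begin{gather*}
u=z-x,\qquad p=x-y=F(y)/\lambda,\qquad e=z-y=u+p,\\
h_j=c_j-F_j(y)+F(y),\qquad H=\frac1n\sum_{j=1}^n\|h_j\|^2,\qquad \Delta_j=F_j(z)-F_j(y),
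\end{gather*}
and $q=v-F(y)=\Delta_i-h_i$. Since $\sum_jc_j=0$ at all times, we have $\sum_jh_j=0$, $\EE_kv=F(z)$ and $\EE_kq=F(z)-F(y)$. As $m=-\lambda u$ and $\gamma\lambda=\beta$, the updates take the form
\begin{equation}\label{eq:xu}
x^+=x+\theta\beta u,\qquad u^+=(1-\beta)u-\gamma v .
\end{equation}
Hence $x^+$, $y^+$ and $p^+$ do not depend on $i$, and neither do the vectors
\[
a=\frac{p^+-p}{\beta},\qquad b=a-e,\qquad w=\frac{y-y^+}{\beta}=a-\theta u=\theta(p+b)+\delta a .
\]
Finally, put $\sigma=-\la a,w\ra$. Then $\la F(y^+)-F(y),y^+-y\ra=\lambda\beta^2\sigma$, and Assumptions~\ref{as:mon} and~\ref{as:coco} yield
\begin{equation}\label{eq:sigma}
\beta\sigma\ge\gamma\mu\|w\|^2,\qquad
\frac1n\sum_{j=1}^n\|F_j(y^+)-F_j(y)\|^2\le\ell\lambda\beta^2\sigma .
\end{equation}

The first lemma treats the residual at $y$ together with the distance from $z$ to $y$. With equal weights, their cross terms combine into a negative square.

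\begin{lemma}\label{lem:1}
Let Assumptions~\ref{as:coco}, \ref{as:mon} and condition \eqref{eq:delta} hold. Then
\begin{align*}
\EE_k\big[\|e^+\|^2+\|p^+\|^2\big]\le{}&\|e\|^2+\|p\|^2-\beta\|b\|^2-\delta\beta\|a\|^2-2\beta\sigma\\
&-\Gamma\,\EE_k\|\Delta_i\|^2+(1+2\delta)\gamma^2\,\EE_k\|q\|^2 .
\end{align*}
\end{lemma}
\begin{proof}
We have $\gamma v=\gamma q+\beta p$, so \eqref{eq:xu} gives $e^+=u^++p^+=e+\beta b-\gamma q$. Therefore
\[
\EE_k\|e^+\|^2=\|e+\beta b\|^2-2\gamma\la\EE_kq,e\ra-2\gamma\beta\la\EE_kq,b\ra+\gamma^2\EE_k\|q\|^2 .
\]
By Assumption~\ref{as:coco}, $2\gamma\la\EE_kq,e\ra=2\gamma\EE_k\la\Delta_i,e\ra\ge\Gamma\,\EE_k\|\Delta_i\|^2$. By the inequalities of Young and Jensen,
\[
-2\gamma\beta\la\EE_kq,b\ra\le\tfrac\beta2\|b\|^2+2\beta\gamma^2\EE_k\|q\|^2 .
\]
Since $\beta\le\delta\le1/2$, we obtain
\begin{equation}\label{eq:e}
\EE_k\|e^+\|^2\le\|e\|^2+2\beta\la e,b\ra+\beta\|b\|^2-\Gamma\,\EE_k\|\Delta_i\|^2+(1+2\delta)\gamma^2\EE_k\|q\|^2 .
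\end{equation}
The formula for $w$ and the inequality $\sigma\ge0$ give
\[
\la a,p\ra=-\la a,b\ra-\frac{\sigma+\delta\|a\|^2}{\theta}\le-\la a,b\ra-\sigma-\delta\|a\|^2 .
\]
With $p^+=p+\beta a$ and $\beta\le\delta$, this implies
\[
\|p^+\|^2\le\|p\|^2-2\beta\la a,b\ra-2\beta\sigma-\delta\beta\|a\|^2 .
\]
We add this to \eqref{eq:e} and use $\la e-a,b\ra=-\|b\|^2$. \qed
\end{proof}

The last two terms of Lemma~\ref{lem:1} are offset by the table. Put $t=\delta/(2n)$ and $\omega=\Gamma n/(\delta(1+t))$.

\begin{lemma}\label{lem:2}
Let Assumptions~\ref{as:coco}, \ref{as:mon} and condition \eqref{eq:delta} hold. Then
\begin{align*}
\omega\,\EE_kH^+\le{}&\Big(1-\frac4\kappa\Big)\omega H+\Gamma\,\EE_k\|\Delta_i\|^2-(1-2\delta)\Gamma\,\EE_k\|q\|^2\\
&+2\eta\beta\sigma+\frac{24\delta}{\kappa}\|p\|^2 .
\end{align*}
\end{lemma}
\begin{proof}
Let $h_j'=h_j+\delta(\mathbf 1_{j=i}-\frac1n)v$ and $H'=\frac1n\sum_j\|h'_j\|^2$. From $\sum_jh_j=0$ we get
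\[
H'\le H+\frac{2\delta}n\la h_i,v\ra+\frac{\delta^2}{n}\|v\|^2,\qquad \EE_k\la h_i,v\ra=\EE_k\la h_i,q\ra .
\]
Moreover, $2\la h_i,q\ra=\|\Delta_i\|^2-\|q\|^2-\|h_i\|^2$ and $\|v\|^2\le2\|q\|^2+2\lambda^2\|p\|^2$. Thus
\[
\EE_kH'\le(1-2t)H+\frac\delta n\Big(\EE_k\|\Delta_i\|^2-(1-2\delta)\EE_k\|q\|^2+2\delta\lambda^2\|p\|^2\Big).
\]
The vectors $h_j'-h_j^+$ are the vectors $F_j(y^+)-F_j(y)$ with their mean subtracted. Young's inequality and \eqref{eq:sigma} therefore give
\[
\frac{H^+}{1+t}\le H'+\frac{\ell\lambda\beta^2\sigma}{t}.
\]
We take $\EE_k$ and multiply by $\Gamma n/\delta=(1+t)\omega$. It remains to bound three coefficients, using \eqref{eq:rel} and $\Gamma\ell\lambda=2\beta$:
\begin{gather*}
(1+t)(1-2t)\le1-t\le1-\frac4\kappa,\qquad
\frac{\Gamma n\ell\lambda\beta^2}{\delta t}=\frac{4n^2\beta^3}{\delta^2}=2\eta\beta,\\
2\delta\Gamma\lambda^2=\frac{2\delta\beta^2}{1-4\delta}\le\frac{2\delta\cdot0.32\,\delta\beta}{0.92}\le\frac{24\delta}\kappa .
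\end{gather*}
\qed
\end{proof}

We now join the two estimates in the Lyapunov function $\Psi=\|e\|^2+\|p\|^2+\omega H$. The initialization gives $y^0=z^0$ and $h_j^0=0$, so $\lambda^2\Psi^0=\|F(z^0)\|^2$. At every step, $\lambda^2\Psi^k\ge\|F(y^k)\|^2$.

\begin{lemma}\label{lem:3}
Let Assumptions~\ref{as:coco}, \ref{as:mon} and condition \eqref{eq:delta} hold. Then
\begin{equation}\label{eq:Psi}
\EE_k\Psi^+\le(1-\alpha)\Psi+\frac{4\eta}{\kappa}\|p\|^2-\frac\beta2\big(\|b\|^2+\delta\|a\|^2\big).
\end{equation}
Consequently,
\begin{equation}\label{eq:rate}
\EE\|F(y^K)\|^2\le\exp\Big(-\frac{4(1-13\delta-\eta)K}{\kappa}\Big)\|F(z^0)\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Add Lemmas~\ref{lem:1} and~\ref{lem:2}. The terms with $\Delta_i$ cancel. The coefficient of $\EE_k\|q\|^2$ is $\Gamma[(1+2\delta)(1-4\delta)-(1-2\delta)]=-8\delta^2\Gamma\le0$. By \eqref{eq:sigma},
\[
\EE_k\Psi^+\le\Psi-\frac4\kappa\omega H-\beta\|b\|^2-\delta\beta\|a\|^2-2(1-\eta)\gamma\mu\|w\|^2+\frac{24\delta}\kappa\|p\|^2 .
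\]
Young's inequality gives
\[
\|w\|^2\ge(1-\delta)\|\theta p\|^2-\frac1\delta\|\theta b+\delta a\|^2\ge\theta^3\|p\|^2-\frac2\delta\|b\|^2-2\delta\|a\|^2 .
\]
Since $2\gamma\mu=4(1-4\delta)/\kappa$, $\delta\beta=32/\kappa$ and $e=a-b$, we have
\begin{align*}
2(1-\eta)\gamma\mu\|w\|^2&\ge\frac4\kappa(1-\eta-7\delta)\|p\|^2-\frac\beta4\big(\|b\|^2+\delta\|a\|^2\big),\\
\frac4\kappa\|e\|^2&\le\frac8\kappa\big(\|a\|^2+\|b\|^2\big)\le\frac\beta4\big(\|b\|^2+\delta\|a\|^2\big).
\end{align*}
Substituting these bounds, we arrive at
\[
\EE_k\Psi^+\le\Psi-\frac4\kappa\big(\omega H+\|e\|^2+(1-\eta-13\delta)\|p\|^2\big)-\frac\beta2\big(\|b\|^2+\delta\|a\|^2\big),
\]
which implies \eqref{eq:Psi}. To get \eqref{eq:rate}, use $\|p\|^2\le\Psi$ and iterate. \qed
\end{proof}

The loss $\eta$ in \eqref{eq:rate} is the price of the lag of the table behind the moving point $y$. When the mean operator is affine, this loss can be removed from the exponent. The components may still be nonlinear.

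\begin{lemma}\label{lem:4}
Let Assumptions~\ref{as:coco}, \ref{as:mon} and condition \eqref{eq:delta} hold, and let $F$ be affine. Then
\[
\EE\|F(y^K)\|^2\le(8/\delta)^2\exp(-\alpha K)\,\|F(z^0)\|^2 .
\]
\end{lemma}
\begin{proof}
After a translation, $z^*=0$ and $F(z)=Az$. Let $J=(I+A/\lambda)^{-1}$. Monotonicity gives $\|J\|\le1$ and $\|I-J\|\le1$. Also $\gamma AJ=\gamma JA=\beta(I-J)$, $p=(I-J)x$ and $a=\theta(I-J)u$. Put
\[
\xi=v-Az,\qquad g=(I-J)z,\qquad s=J(z-\delta u),\qquad r=-Ju-p .
\]
Then $\EE_k\xi=0$, $g+Ju=e$ and $r=b+\frac\delta\theta a$. From \eqref{eq:xu},
\begin{equation}\label{eq:sr}
s^+=s-\theta\beta g-\theta\gamma J\xi,\qquad r^+=r-\beta b+\gamma J\xi .
\end{equation}
Both recursions contain the same noise, and its variance $\mathcal N=\gamma^2\EE_k\|J\xi\|^2$ will cancel in
\[
V=\|s\|^2-\theta^2\|r\|^2+8\Psi .
\]

To estimate $\la g,s\ra=\la g,Jz\ra-\delta\la g,Ju\ra$, we use
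\begin{align*}
\beta\la g,Jz\ra&=\gamma\la AJz,Jz\ra\ge\gamma\mu\|s+\delta Ju\|^2\ge\gamma\mu\big(\theta\|s\|^2-\delta\|Ju\|^2\big),\\
2\la g,Ju\ra&=\|e\|^2-\|g\|^2-\|Ju\|^2 .
\end{align*}
Together with \eqref{eq:sr}, these give
\begin{align*}
\EE_k\|s^+\|^2\le{}&(1-2\theta^2\gamma\mu)\|s\|^2+\theta\delta\beta\|e\|^2-\theta\delta(\beta-2\gamma\mu)\|Ju\|^2\\
&-\theta\beta(\delta-\theta\beta)\|g\|^2+\theta^2\mathcal N .
\end{align*}
Here $2\theta^2\gamma\mu\ge\alpha$ and $\delta\ge\theta\beta$. Since $2\gamma\mu\le\delta\beta/8$, we have $\theta(\beta-2\gamma\mu)\ge\beta/2$. Finally, $\|Ju\|^2\ge\frac12\|p\|^2-\|r\|^2$. Hence
\[
\EE_k\|s^+\|^2\le(1-\alpha)\|s\|^2+\delta\beta\|e\|^2-\frac8\kappa\|p\|^2+\frac{\delta\beta}2\|r\|^2+\theta^2\mathcal N .
\]
The second recursion in \eqref{eq:sr} gives $\EE_k\|r^+\|^2\ge\|r\|^2-\beta\|r\|^2-\beta\|b\|^2+\mathcal N$, and so
\[
-\theta^2\EE_k\|r^+\|^2\le-(1-\alpha)\theta^2\|r\|^2+\beta\|r\|^2+\beta\|b\|^2-\theta^2\mathcal N .
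\]
From $\|e\|^2\le2\|a\|^2+2\|b\|^2$ and $\|r\|^2\le2\|b\|^2+\delta\|a\|^2$ we get
\[
\delta\|e\|^2+\big(1+\tfrac\delta2\big)\|r\|^2+\|b\|^2\le4\big(\|b\|^2+\delta\|a\|^2\big).
\]
Adding eight times \eqref{eq:Psi} to the bounds for $s^+$ and $r^+$, and recalling that $\eta\le1/4$, we conclude that $\EE_kV^+\le(1-\alpha)V$.

Since $r=-Je-(I-J)p$, we have $\|r\|^2\le2\Psi$ and $V\ge6\Psi$. At the start, by \eqref{eq:rel},
\[
\|s^0\|\le\|z^0\|+\|u^0\|\le\Big(\frac1\mu+\frac1\lambda\Big)\|F(z^0)\|\le\frac{18}{\delta\lambda}\|F(z^0)\| .
\]
Therefore $\lambda^2V^0/6\le(8/\delta)^2\|F(z^0)\|^2$, and the claim follows. \qed
\end{proof}

It remains to pass from $y^K$ to the output and to count the calls.

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:coco} and~\ref{as:mon} hold, $\kappa\ge2n$ and $\eps\in(0,1)$. Then \eqref{eq:goal} can be achieved with at most
\begin{equation}\label{eq:up1}
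\frac\kappa2\ln\frac1\eps+Cn^{2/5}\kappa^{3/5}\ln\frac\kappa{n\eps}
\end{equation}
oracle calls. If in addition $F$ is affine, it can be achieved with at most
\begin{equation}\label{eq:up2}
\Big(\frac\kappa2+C\sqrt{n\kappa}\Big)\ln\frac1\eps+C\kappa\ln\frac\kappa n
\end{equation}
oracle calls.
\end{theorem}
\begin{proof}
Take $\delta=10(n/\kappa)^{2/5}$ for \eqref{eq:up1} and $\delta=10\sqrt{n/\kappa}$ for \eqref{eq:up2}. If $\delta>1/50$, then $\kappa/n$ is bounded by an absolute constant, and both claims follow from Proposition~\ref{prop:sarah}. Otherwise \eqref{eq:delta} holds, and we run Algorithm~\ref{alg} with
\[
K=\Big\lceil\frac{\kappa}{2(1-14\delta)}\ln\frac1{\theta\eps}\Big\rceil
\qquad\text{or}\qquad
K=\Big\lceil\frac{\kappa}{2(1-13\delta)}\ln\frac8{\delta\theta\eps}\Big\rceil,
\]
respectively. In the first case $\eta=2048\,n^2/(\kappa^2\delta^4)\le\delta$. So Lemma~\ref{lem:3} in the first case, and Lemma~\ref{lem:4} in the second, give
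\begin{equation}\label{eq:yK}
\EE\|F(y^K)\|^2\le\theta^2\eps^2\|F(z^0)\|^2 .
\end{equation}

Consider the final phase. For two points with difference $u$, let $\Delta$ be the difference of the values of $F_j$. Since $\|\Delta\|^2\le\ell\la\Delta,u\ra$ and $\la\Delta,u\ra\le\ell\|u\|^2$, we have $\|\Delta+\lambda u\|^2\le(\ell+\lambda)\la\Delta+\lambda u,u\ra$. Thus $G_j$ is $(\ell+\lambda)$-cocoercive. The mean $G$ of the $G_j$ is $\lambda$-strongly monotone, and $\ell/\lambda\le\kappa\delta/16$. By Proposition~\ref{prop:sarah} with these constants and by \eqref{eq:rel}, each outer loop costs $\mathcal O(\kappa\delta)$ calls, and $\EE\|G(\hat z)\|^2\le2^{-S}\EE\|G(z^0)\|^2$.

We can write $G(z)=F(z)-F(y^K)+\lambda(z-y^K)$. By Assumption~\ref{as:mon},
\[
\|F(z)-F(y^K)\|\le\|G(z)\|\le\Big(1+\frac\lambda\mu\Big)\|F(z)-F(y^K)\| .
\]
The right inequality, \eqref{eq:rel} and \eqref{eq:yK} give $\EE\|G(z^0)\|^2\le(36/\delta)^2\|F(z^0)\|^2$. With $S=\lceil2\log_2(36/(\delta^2\eps))\rceil$, the left inequality then gives
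\[
\EE\|F(\hat z)-F(y^K)\|^2\le\delta^2\eps^2\|F(z^0)\|^2 .
\]
As $\theta+\delta=1$, this and \eqref{eq:yK} imply \eqref{eq:goal} by Minkowski's inequality. The total number of calls is $n+K+\mathcal O(\kappa\delta\ln\frac1{\delta\eps})$, which is bounded by \eqref{eq:up1} or \eqref{eq:up2}, respectively. \qed
\end{proof}

We turn to the lower bound. Let $n<\kappa$, and put
\begin{equation}\label{eq:rho}
\nu=n\mu,\qquad \varphi=\arcsin\sqrt{n/\kappa},\qquad \chi=\frac{2\pi\varphi}{\pi+2\varphi}\in\Big(0,\frac\pi2\Big),\qquad \rho=\cos\chi .
\end{equation}
As in \cite{agarwal,lan}, each component will act on its own block of variables. On this block it has to be $\ell$-cocoercive and $\nu$-strongly monotone. A real normal matrix has both properties when its eigenvalues lie in the circular segment
\[
\Lambda=\{\zeta\in\mathbb C:\ |\zeta|^2\le\ell\operatorname{Re}\zeta,\ \ \operatorname{Re}\zeta\ge\nu\}.
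\]
The next lemma is a conformal-map computation of the kind that is classical for linear solvers \cite{eiermann}; a related segment appears in \cite{beckermann}.

\begin{lemma}\label{lem:5}
For every $\tau>0$ there is a Laurent polynomial $\psi(\zeta)=\sum_{m=-M}^{1}\psi_m\zeta^m$ with real coefficients such that $\psi(\zeta)\in\Lambda$ for $|\zeta|=1$, and $|\psi(1/\rho)|\le\tau$.
\end{lemma}
\begin{proof}
The corners of $\Lambda$ are $\nu\pm\mathrm ih$, where $h=\sqrt{\nu(\ell-\nu)}$. The M\"obius map
\[
\zeta\mapsto\frac{h+\mathrm i(\nu-\zeta)}{h-\mathrm i(\nu-\zeta)}
\]
sends the corners to $\infty$ and $0$, the chord to the positive half-line, and a real $\zeta$ to $\exp(2\mathrm i\arctan\frac{\nu-\zeta}h)$. Since $\nu/h=\tan\varphi$ and $(\ell-\nu)/h=\cot\varphi$, the points $0,\infty,\ell$ go to the points of the unit circle with arguments $2\varphi,\pi,\pi+2\varphi$. So the exterior of $\Lambda$ goes to the sector $0<\arg\zeta<\pi+2\varphi$.

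The power $\pi/(\pi+2\varphi)$ maps this sector to the upper half-plane, and the images of $0$ and $\infty$ become $e^{\mathrm i\chi}$ and $-e^{-\mathrm i\chi}$. The map $\zeta\mapsto e^{-\mathrm i\chi}(\zeta+e^{\mathrm i\chi})/(\zeta+e^{-\mathrm i\chi})$ sends the half-plane to the exterior of the unit disc, and these two points to $1/\rho$ and $\infty$.

Let $\Phi$ be the inverse of the composition. It maps the exterior of the unit disc conformally onto the exterior of $\Lambda$, extends continuously to the circle, and satisfies $\Phi(\infty)=\infty$ and $\Phi(1/\rho)=0$. These conditions determine $\Phi$, and $\Lambda$ is symmetric about the real axis. Hence $\Phi(\zeta)=\sum_{m\le1}\Phi_m\zeta^m$ with bounded real coefficients. Take the Fej\'er mean $\psi_m=(1-\frac{|m|}{M+1})\Phi_m$. Its values on the unit circle are averages of boundary values of $\Phi$, so they lie in the convex set $\Lambda$. By dominated convergence, $\psi(1/\rho)\to\Phi(1/\rho)=0$ as $M\to\infty$. \qed
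\end{proof}

We will substitute a random orthogonal matrix into $\psi$. Let $U$ be Haar distributed on the orthogonal group of $\R^d$, fix a unit vector $f_0$, and put $f_j=U^jf_0$ for $j\in\mathbb Z$. Below, $o(1)$ denotes a quantity that tends to zero in probability as $d\to\infty$ with all other parameters fixed. The following lemma says that a product with $U$ advances along the sequence $(f_j)$ by at most one position, and a product with $U^{-1}$ does not advance at all. It plays the role that the reduction to block Krylov methods \cite{chewi} plays for symmetric matrices. Its proof uses the standard step-by-step exposure of a Haar matrix (see, e.g., \cite{lu}).

\begin{lemma}\label{lem:6}
For fixed $j\ne j'$ we have $\la f_j,f_{j'}\ra=o(1)$. Further, fix $T$, and for each $d$ consider a randomized procedure that adaptively requests at most $T$ products $Ux$ or $U^{-1}x$ and outputs a vector $\hat x$. Let $k$ be the (random) number of its products with $U$. Then, for every fixed $j$,
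\[
\mathbf 1_{j>k}\,|\la f_j,\hat x\ra|\le o(1)\,\|\hat x\| .
\]
\end{lemma}
\begin{proof}
At any moment, let $\mathcal V$ be the span of $f_0$ and of all requested and returned vectors. Let $\mathcal D$ be the span of the vectors submitted to $U$ and the vectors returned by $U^{-1}$. Then $\mathcal D,U\mathcal D\subset\mathcal V$, and $\dim\mathcal V$ is bounded independently of $d$. Given the history, $U$ is known on $\mathcal D$ and is a Haar distributed isometry from $\mathcal D^\perp$ onto $(U\mathcal D)^\perp$. This follows by induction, because conditioning a Haar isometry on the image or the preimage of one vector leaves a Haar isometry between the orthogonal complements. For a unit vector $x$ determined by the history, we draw two consequences.

(a) \emph{If $x\perp\mathcal V$, then $\la x,f_j\ra=o(1)$ for every $j$.} Let $O$ be an orthogonal matrix that fixes $\mathcal V$ pointwise. The change $U\mapsto OUO^\top$ preserves the conditional law and replaces $f_j$ by $Of_j$. So the component of $f_j$ in $\mathcal V^\perp$ is rotation invariant, and the conditional mean of $\la x,f_j\ra^2$ is at most $1/(d-\dim\mathcal V)$.

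(b) \emph{If $x\perp\mathcal D$, then $\|P_{\mathcal V}Ux\|=o(1)$. If $x\perp U\mathcal D$, then $\|P_{\mathcal V}U^{-1}x\|=o(1)$.} Here $P_{\mathcal V}$ is the orthogonal projection. In both cases the answer is uniform on the unit sphere of a subspace of bounded codimension.

We prove the first claim by induction. Suppose that $f_0,\dots,f_{j-1}$ have been computed by successive products with $U$ and are pairwise orthogonal up to $o(1)$. Then $f_{j-1}$ is within $o(1)$ of its normalized component orthogonal to $\mathcal D=\operatorname{span}(f_0,\dots,f_{j-2})$. By (b), $f_j=Uf_{j-1}$ is orthogonal to $f_0,\dots,f_{j-1}$ up to $o(1)$. Arbitrary indices reduce to these, since $\la f_j,f_{j'}\ra=\la f_0,f_{|j-j'|}\ra$.

For the second claim we show that, after every step and with the current value of $k$,
\begin{equation}\label{eq:inv}
\mathbf 1_{j>k}\,\|P_{\mathcal V}f_j\|=o(1)\qquad\text{for every fixed }j .
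\end{equation}
At the start this is the first claim. Split each request into two steps. In the first step we only add the requested vector to $\mathcal V$, which preserves \eqref{eq:inv} by (a).

In the second step we reveal the answer. By linearity we may replace the requested vector by its normalized component $x$ orthogonal to $\mathcal D$ (for $U$) or to $U\mathcal D$ (for $U^{-1}$). If this component vanishes, nothing is added to $\mathcal V$. Otherwise $x\in\mathcal V$, and by (b) the answer is within $o(1)$ of the unit vector orthogonal to $\mathcal V$ by which $\mathcal V$ grows. Moreover,
\[
|\la Ux,f_j\ra|=|\la x,f_{j-1}\ra|\le\|P_{\mathcal V}f_{j-1}\|,\qquad
|\la U^{-1}x,f_j\ra|\le\|P_{\mathcal V}f_{j+1}\| .
\]
So \eqref{eq:inv} is preserved, with $k$ increased by one in the first case and unchanged in the second. At the end we add $\hat x$ to $\mathcal V$ and use (a) once more. \qed
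\end{proof}

Lemmas~\ref{lem:5} and~\ref{lem:6} lead to a lower bound that holds at every accuracy.

\begin{theorem}\label{th:lower}
Let $1\le n<\kappa$ and $\eps\in(0,1)$, and let $\rho$ be given by \eqref{eq:rho}. Then
\[
N(n,\kappa,\eps)\ge\Naff(n,\kappa,\eps)\ge\frac{n\ln(1/\eps)}{\ln(1/\rho)}\ge\Big(\frac\kappa2+\frac2\pi\sqrt{n\kappa}-4n\Big)\ln\frac1\eps .
\]
\end{theorem}
\begin{proof}
Fix $\tau>0$. Choose $\psi$ by Lemma~\ref{lem:5}, and then an integer $L\ge M$, so that
\begin{equation}\label{eq:tau}
\frac{|\psi(1/\rho)|+\rho^{L-M}\sum_m|\psi_m|}{1-\rho}\le\frac{\tau\nu}{3},\qquad \rho^{2L+4}\le\tau .
\end{equation}
For $k\ge0$ and $x\in\R^d$ put
\[
t_k=\sqrt{1-\rho^2}\sum_{j=-L}^{k+1}\rho^{k+1-j}f_j,\qquad R(x)=\psi(U)x-t_0 .
\]
Let $R_1,\dots,R_n$ be independent copies of $R$. For $z=(z_1,\dots,z_n)\in(\R^d)^n$, let $F_i(z)$ be equal to $R_i(z_i)$ in block $i$ and to zero in the other blocks, and take $z^0=0$. The matrix $\psi(U)$ is real and normal, and its eigenvalues lie in $\Lambda$. So each $F_i$ is affine and $\ell$-cocoercive, and $F$ is strongly monotone with constant $\nu/n=\mu$.

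Suppose that for every $d$ some method achieves \eqref{eq:goal} on affine problems with at most $N$ calls. Fix one block and omit its index. Let $k\le N$ be the number of calls to it, and let $\hat x$ be the corresponding block of $\hat z$. We have
\[
R(x)=U\big(\psi_1x-U^{-1}t_0\big)+\sum_{m=-M}^0\psi_mU^mx,
\]
and $U^{-1}t_0$ is a fixed linear combination of $f_{-L-1},\dots,f_0$. Hence a call can be simulated by one product with $U$ and at most $L+M+1$ products with $U^{-1}$. We regard the other blocks as part of the random seed and apply Lemma~\ref{lem:6}. It gives $|\la f_j,\hat x\ra|\le o(1)\|\hat x\|$ for $k<j\le N+M+1$, and also
\begin{equation}\label{eq:tk}
\|t_k\|\le1+o(1),\quad \|t_0\|\le1+o(1),\quad \la t_k,t_0\ra=\rho^k(1-\rho^{2L+4})+o(1).
\end{equation}

We test the residual against $t_k$. In the expansion
\[
\psi(U)^\top t_k=\sqrt{1-\rho^2}\sum_{m=-M}^1\ \sum_{j=-L}^{k+1}\psi_m\rho^{k+1-j}f_{j-m}
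\]
we group the terms according to $s=j-m$.
\begin{itemize}
\item If $M-L\le s\le k$, every $m$ occurs, and the coefficient of $f_s$ equals $\sqrt{1-\rho^2}\,\rho^{k+1-s}\psi(1/\rho)$. These terms have total norm at most $|\psi(1/\rho)|/(1-\rho)$.
\item If $s<M-L$, then $j\le M-L$. These terms have total norm at most $\rho^{L-M}\sum_m|\psi_m|/(1-\rho)$.
\item The terms with $s>k$ have inner product $o(1)\|\hat x\|$ with $\hat x$.
\end{itemize}
If $\|\hat x\|\le3/\nu$, then \eqref{eq:tau} gives $|\la t_k,\psi(U)\hat x\ra|\le\tau+o(1)$. By \eqref{eq:tk} and the Cauchy--Schwarz inequality, $\|R(\hat x)\|\ge\rho^k-2\tau-o(1)$. If $\|\hat x\|>3/\nu$, then $\|R(\hat x)\|\ge\nu\|\hat x\|-\|t_0\|\ge2-o(1)$. Thus $\|R(\hat x)\|^2\ge\rho^{2k}-6\tau$ with probability tending to one.

Let $k_i$ be the number of calls to block $i$. Since $\sum_ik_i\le N$, convexity gives, with probability tending to one,
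\[
n\|F(\hat z)\|^2=\frac1n\sum_{i=1}^n\|R_i(\hat z_i)\|^2\ge\frac1n\sum_{i=1}^n\rho^{2k_i}-6\tau\ge\rho^{2N/n}-6\tau .
\]
On the other hand, $\|t_0\|$ is bounded uniformly in $d$, so by \eqref{eq:tk} the upper limit of $n\EE\|F(0)\|^2=\EE\|t_0\|^2$ is at most $1$. We average \eqref{eq:goal} over the random problem and let $d\to\infty$. This yields $\eps^2\ge\rho^{2N/n}-6\tau$. As $\tau$ is arbitrary, $N\ge n\ln(1/\eps)/\ln(1/\rho)$.

It remains to estimate $\rho$. We have $\ln(1/\rho)=\frac12\ln(1+\tan^2\chi)\le\frac12\tan^2\chi$. Also $1/\chi=1/(2\varphi)+1/\pi$ and $1/\varphi\ge\cot\varphi=\sqrt{\kappa/n-1}$. Therefore
\[
\frac n{\ln(1/\rho)}\ge\frac{2n}{\chi^2}-2n\ge\frac{\kappa-n}2+\frac2\pi\sqrt{n(\kappa-n)}-2n\ge\frac\kappa2+\frac2\pi\sqrt{n\kappa}-4n .
\]
\qed
\end{proof}

The two theorems determine the leading term in general, and the order of the second term for affine problems.

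\begin{corollary}\label{cor}
If $\kappa/n\to\infty$, then, uniformly in $\eps\in(0,1/2]$,
\[
N(n,\kappa,\eps)=(1+o(1))\,\frac\kappa2\ln\frac1\eps .
\]
If $\kappa\ge100n$ and $\ln(1/\eps)\ge\sqrt{\kappa/n}\,\ln(\kappa/n)$, then
\[
\Naff(n,\kappa,\eps)=\Big(\frac\kappa2+\Theta(\sqrt{n\kappa})\Big)\ln\frac1\eps .
\]
\end{corollary}
\begin{proof}
For $\eps\le1/2$, the ratio of the second term of \eqref{eq:up1} to the first is $\mathcal O((n/\kappa)^{2/5}\ln(\kappa/n))$. Together with Theorem~\ref{th:lower}, this gives the first claim. Under the conditions of the second claim, $\kappa\ln(\kappa/n)\le\sqrt{n\kappa}\ln(1/\eps)$ and $\frac2\pi\sqrt{n\kappa}-4n\ge\frac15\sqrt{n\kappa}$. So it follows from \eqref{eq:up2} and Theorem~\ref{th:lower}. \qed
\end{proof}

Note that for nonlinear problems the second term is not settled: as $\eps\to0$, our bounds place its order between $\sqrt{n\kappa}$ and $n^{2/5}\kappa^{3/5}$. We also do not determine the constant when $n$ is comparable to $\kappa$ or larger. The numerical constants in \eqref{eq:delta} are not optimized, so the guarantees for Algorithm~\ref{alg} apply only when $\kappa/n$ is very large. Unlike SARAH, the algorithm stores $n$ vectors.

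\section{Example}

We finish by comparing the optimum with SGD, SVRG and SARAH, the three methods tested in \cite{bg}. We use a bilinear saddle point problem of the same form as in those experiments, simple enough to be treated exactly. Let $n\ge2$, $\kappa>1$, $x,y\in\R$, and
\[
g_i(x,y)=\sqrt{\mu(\ell-\mu)}\;xy+\frac\mu2x^2-\frac\mu2y^2\qquad\text{for all }i\in[n].
\]
The operators $F_i=F$ are linear, with $\la F(z),z\ra=\mu\|z\|^2$ and $\|F(z)\|^2=\mu\ell\|z\|^2$. So Assumptions~\ref{as:coco} and~\ref{as:mon} hold. Since the components coincide, all three methods make the steps \eqref{eq:step} with $v^k=F(z^k)$. For any stepsizes $\gamma_k$ and any loop lengths,
\[
\|F(z^{k+1})\|^2=(1-2\gamma_k\mu+\gamma_k^2\mu\ell)\|F(z^k)\|^2\ge\Big(1-\frac1\kappa\Big)\|F(z^k)\|^2 .
\]
Hence, from any $z^0\ne0$, their iterates need at least $2(\kappa-1)\ln(1/\eps)$ steps to satisfy \eqref{eq:goal}. Every step of SARAH costs at least two calls, so it needs at least $4(\kappa-1)\ln(1/\eps)$ calls.

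Thus, when $n=o(\kappa)$, a better analysis or tuning of the method of \cite{bg} cannot bring the constant $58$ below $4$. Algorithm~\ref{alg} brings it to $1/2$, and by Corollary~\ref{cor} no method can do better in unrestricted dimension.

\end{document}
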